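# How Many State Neurons Does Unit-Distance Injection of an Automaton Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Frasconi, Gori and Soda inject a time-warping automaton with $n$ states and $m$ symbols into a recurrent network whose state neurons switch one at a time. They use $n$ state neurons and two switches per transition. We determine how far this can be improved when the quantized outputs of the state neurons must identify the state. With at most $r$ switches per transition, $\Theta(m^{1/r}\log n)$ state neurons are necessary and sufficient in the worst case. This holds for every $r\ge1$ and $2\le m\le n^{1-\varepsilon}$, with constants depending only on $\varepsilon>0$. The lower bound allows any number of codes per state and arbitrary update logic, and for fixed $r$ it exceeds the Hamming-ball bound by a factor of order $\log m$. For fixed $r$, the restriction on $m$ cannot be relaxed to $m=n^{1-o(1)}$. For $m\le n$ and $r\le\lceil\log n\rceil$, the upper bound is realized by a sigmoidal network with linear weight constraints, fixed switching times, and $O(mn\log n)$ auxiliary neurons.

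## I Introduction

A recurrent network that is to obey given automaton rules must represent the states by patterns of neuron outputs. If neurons switch at different speeds, a transition that changes several of them passes through patterns nobody has chosen. A classical remedy is to let only one neuron switch at a time.

Frasconi, Gori and Soda [2] build their injection algorithm on this remedy. They give each of the $n$ states its own neuron. A transition first turns on the neuron of the target, reaching a temporary state, and then turns off the neuron of the source. The code therefore has $n$ bits in place of $\log n$, and every input symbol must last at least two steps.

We ask whether these costs are necessary. Let $D_r(n,m)$ be the number of state bits needed, in the worst case over automata with $n$ states and $m$ symbols, when a transition may switch at most $r$ bits. Our main result is

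$$D_r(n,m)=\Theta\big(m^{1/r}\log n\big)\qquad(r\ge1,\quad 2\le m\le n^{1-\varepsilon}),\tag{1}$$

where the constants depend only on $\varepsilon$. In this range, the two switches of [2] call for $\Theta(\sqrt m\log n)$ state neurons, and temporary states can be abolished with $\Theta(m\log n)$. Over a fixed alphabet, switching one neuron per symbol costs only a constant factor over the plain binary code.

The upper bound combines known coding ideas. The main contribution is the lower bound. Counting the codes within reach of a given one does not prove it: for $m=\sqrt n$ and $r=1$, that count gives $\Omega(\sqrt n)$, while the answer is $\Theta(\sqrt n\log n)$. We use instead the fact that switches commute. With too few bits, many input words produce the same switches in different orders, and all these words must end in the same state. We show that an automaton whose small subgraphs are sparse cannot support so many coincidences.

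Section II reviews earlier work and section III defines the codings. Section IV gives the construction and section V shows that it is optimal. Section VI contains an example and section VII the conclusions. All proofs are in the Appendix.

## II Related work

The total number of threshold neurons needed to simulate an automaton was studied by Alon, Dewdney and Ott [1] and by Horne and Hush [4]. Their simulations do not require state neurons to switch one at a time.

That requirement comes from the theory of asynchronous circuits [10]. Huffman [5] showed that $2\lceil\log n\rceil-1$ state variables suffice if a transition may pass through many intermediate codes. His assignment based on Hamming codes performs each transition with one switch, but needs about $n$ variables. Using $r$ such assignments side by side gives $D_r(n,m)=O(rn^{1/r})$. The short assignments of Friedman, Graham and Ullman [3] and of Kuhl and Reddy [7] avoid harmful races while letting many variables change together.

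The closest construction to ours is the *trajectory code* of Jiang, Langberg, Schwartz and Bruck [6]. It stores a vertex of a graph as an earlier vertex, the anchor, followed by the labels of the edges taken since. Its registers are based on the write-once codes of Rivest and Shamir [9]. The aim there is to maximize the number of updates of a flash memory between erasures, and the anchor is rewritten within a single update, which may change many cells. We take the anchor from [6] and the register from [5]. We spread the writing of the anchor over time, in the manner of global rebuilding of data structures [8].

The best lower bound that we can draw from earlier work is a count of reachable codes, of the kind used in [6]. Consider the automaton that remembers its last $k=\lfloor\log n/\log m\rfloor$ symbols, where $m\le n$. A Hamming ball of radius $rk$ must contain $m^k$ codes. For $r\le\log m$ this gives

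$$D_r(n,m)=\Omega\Big(m^{1/r}\log n\cdot\frac{r}{\log m}\Big).$$

Our lower bound removes the last factor.

## III Automata and state codings

Logarithms are to base 2. A deterministic finite automaton (DFA) is written $\mathcal A=(Q,\Sigma,\Phi,R,F)$, with total transition function $\Phi$ and initial state $R$. The associated *time-warping automaton* of [2] may, on reading $\sigma$ in state $q$, either stay in $q$ or move to $\Phi(q,\sigma)$. Every time-warping automaton arises from a DFA in this way.

**Definition 1 ($r$-switch coding)** *An $r$-switch coding of $\mathcal A$, of length $d$, is a set $X\subseteq\{0,1\}^d$ together with a map $\pi:X\to Q$ such that:*

1. *$\pi(x_0)=R$ for some $x_0\in X$;*
2. *for every $x\in X$ and $\sigma\in\Sigma$, some $y\in X$ at Hamming distance at most $r$ from $x$ satisfies $\pi(y)=\Phi(\pi(x),\sigma)$.*

*$D_r(n,m)$ is the least $d$ such that every DFA with at most $n$ states and $m$ symbols has an $r$-switch coding of length $d$.* ■

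The exclusive coding of [2] is a 2-switch coding of length $n$. The definition is deliberately permissive. A state may have many codes, the decoder $\pi$ is arbitrary, and nothing is asked of the temporary codes between $x$ and $y$. Lower bounds on $D_r$ therefore do not depend on the auxiliary neurons or on how long a switch takes.

## IV A coding with one switch per step

Let $n,m\ge2$ and $1\le r\le\lceil\log n\rceil$. Put

$$h=\Big\lceil\frac{\log m}{r}\Big\rceil,\qquad T=r\Big\lceil\frac{\lceil\log n\rceil}{r}\Big\rceil.$$

Name the symbols by distinct strings of $r$ *digits*, each of $h$ bits. Name the states by distinct strings of $T$ bits, with $R$ named by zeros. Steps are numbered $\tau=0,1,\dots$ and are grouped into *frames* of $r$ steps and *periods* of $T$ steps.

### A Registers

A *register* consists of $2^{h+2}$ bits, indexed by the vectors of $\{0,1\}^{h+2}$. Its *value* is the exclusive-or of the indices of its bits that equal 1. Its *parity* is the number of these bits modulo 2.

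To replace the value $v'$ by $v$, switch the bit with index $v\oplus v'$. Every write switches exactly one bit, even when $v=v'$, and so reverses the parity.

### B The update rule

**Algorithm 1** *Use $2T$ registers, numbered from 0, with all bits initially 0. Let $q_0=R$. At step $\tau$, on input $\sigma$:*

1. *Take digit number $\tau\bmod r$ of $\sigma$.*
2. *Take bit number $\tau\bmod T$ of the name of the* anchor*, which is the state at the beginning of the current period.*
3. *Set a* flag *to 1 if this step ends a frame and the $r$ digits taken in that frame spell $\sigma$. Otherwise set it to 0.*
4. *Write the record (digit, anchor bit, flag) into register $\tau\bmod 2T$.*
5. *Let $q_{\tau+1}=\Phi(q_\tau,\sigma)$ if the flag is 1, and $q_{\tau+1}=q_\tau$ otherwise.*

The algorithm refers to the time and to past states, but neither needs storage of its own.

**Theorem 1** *Algorithm 1 uses $d\le32\,m^{1/r}\lceil\log n\rceil$ bits. For every input sequence:*

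1. *the state $q_\tau$ is a function of the current code, and the next code is a function of the current code and symbol;*
2. *each step switches exactly one bit, and consecutive steps switch different bits;*
3. *$q_0,q_1,\dots$ is a computation of the time-warping automaton;*
4. *a frame in which the input is constantly $\sigma$ takes the state $q$ to $\Phi(q,\sigma)$.*

*In particular, the codes reached at frame boundaries form an $r$-switch coding.*

**Proof** In the Appendix. ■

By point 4, repeating each symbol $r$ times reproduces the computation of the DFA. Point 3 takes the place of the escape rules of [2]: a symbol that disappears in the middle of a transition cannot cause an illegal move.

### C The network

We use the first-order model of [2]. Each neuron outputs $\tanh(z/2)$, where $z$ is a weighted sum of its inputs plus a bias. Connections have delay 0 or 1, and those of delay 0 form no cycle. Given $\rho\in(0,1)$, a value in $[\rho,1]$ is read as 1 and a value in $[-1,-\rho]$ as 0.

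**Theorem 2** *Let $2\le m\le n$ and $1\le r\le\lceil\log n\rceil$. For each DFA with $n$ states and $m$ symbols there are a network, a threshold $\rho$, and a nonempty open set $\Omega$ of weight vectors, defined by linear inequalities, with the following properties.*

1. *The network has the $d$ state neurons of Theorem 1 and $O(mn\log n)$ other neurons. Only outputs of state neurons are delayed.*
2. *Suppose that the weights lie in $\Omega$, the initial state outputs read as zeros, and every input vector reads as the exclusive code of a symbol. Then the state outputs read at every step as the code of Algorithm 1.*

**Proof** In the Appendix. ■

**Remark 1** The saving is in state neurons. The bound on auxiliary neurons exceeds that of [2] by a logarithmic factor. Also, each switch here takes one step for every weight vector in $\Omega$, whereas the weights in [2] can adjust durations.

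## V Optimality of the coding

### A Sparse automata

An *arc* of a DFA is a pair $(p,q)$ with $q=\Phi(p,\sigma)$ for some $\sigma$.

**Definition 2 (Sparse automata)** *A DFA is $(s,a)$-sparse if $\sigma\mapsto\Phi(p,\sigma)$ is injective for every state $p$, and every set $V$ of at most $s$ states contains at most $a|V|$ arcs.* ■

**Theorem 3** *Let $a\ge1$ be an integer, let $t=2a+1$, and let $0<\eta\le1$. Suppose that a DFA with $m$ symbols is $(m^\eta,a)$-sparse and that $m^{1/r}\ge(16t)^{16t/\eta}$. Then the length $d$ of each of its $r$-switch codings satisfies*

$$d+1\ \ge\ \frac{\eta}{64\,t^2\log(16t)}\;m^{1/r}\log m .$$

**Proof** In the Appendix. ■

The proof associates with each word the multiset of bits that it switches. If $d$ is small, many multisets are each shared by many short words. For each such multiset, $t$ of its computations enter one state from $t$ different predecessors. We then group the multisets so that each group involves only a few states. Sparsity shows that one of the $t$ merging transitions can be specified among a constant number of choices, in place of $m$. The multisets thus have descriptions too short for their number.

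Random automata are sparse when $m\le n^{1-\varepsilon}$, and small alphabets can be handled by reading several symbols at once. This gives (1).

**Theorem 4** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, for all integers $r\ge1$ and $2\le m\le n^{1-\varepsilon}$,*

$$c_\varepsilon\,m^{1/r}\log n\ \le\ D_r(n,m)\ \le\ 32\,m^{1/r}\lceil\log n\rceil .$$

*The upper bound holds for all $n,m\ge2$.*

**Proof** In the Appendix. ■

### B Machines that only recognize the language

One might hope to save bits by giving up the decoder $\pi$. Define an *$r$-switch recognizer* to be a deterministic machine whose entire memory consists of $d$ bits, which changes at most $r$ of them per symbol, and which accepts according to their final values.

**Theorem 5** *For every $\varepsilon\in(0,1)$ there is $c'_\varepsilon>0$ with the following property. For all $r\ge1$ and $2\le m\le n^{1-\varepsilon}$, some DFA with at most $n$ states and $m$ symbols has a language whose $r$-switch recognizers all have $d\ge c'_\varepsilon\,m^{1/r}\log n$.*

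**Proof** In the Appendix. ■

### C Very large alphabets

When $m$ is close to $n$, the label of a transition can also carry most of the name of its target. The anchor can then be shortened.

**Theorem 6** *For $n\ge4$, $\log n\le m\le n$ and $r\ge1$,*

$$D_r(n,m)=O\Big(m^{1/r}\big(r+\log(n/m)+\log\log n\big)\Big).$$

**Proof** In the Appendix. ■

For fixed $r$ and $m=n^{1-o(1)}$, this is $o(m^{1/r}\log n)$. The hypothesis on $m$ in Theorem 4 is therefore needed.

## VI An example of the coding

Take the three-state automaton used as an example in [2], with its states renamed $A,B,C$, and let $A$ be initial.

| $\Phi$ | $\sigma_1=01$ | $\sigma_2=10$ | $\sigma_3=11$ |
|---|---|---|---|
| $A=00$ | $A$ | $B$ | $B$ |
| $B=01$ | $A$ | $B$ | $C$ |
| $C=10$ | $B$ | $A$ | $C$ |

With $r=1$ we have $h=2$ and $T=2$, so there are four registers. The input $\sigma_2\sigma_3\sigma_1\sigma_1\sigma_3$ is processed as follows.

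| Step | Anchor | Register | Old value | Record | Bit switched | New state |
|---|---|---|---|---|---|---|
| 0 | $A$ | 0 | 0000 | 1001 | 1001 | $B$ |
| 1 | $A$ | 1 | 0000 | 1101 | 1101 | $C$ |
| 2 | $C$ | 2 | 0000 | 0111 | 0111 | $B$ |
| 3 | $C$ | 3 | 0000 | 0101 | 0101 | $A$ |
| 4 | $A$ | 0 | 1001 | 1101 | 0100 | $B$ |

The final parities are $0,1,1,1$, which shows that register 1 is the next to be written. Registers 2 and 3 hold the last complete period, with anchor $C$ and symbols $\sigma_1\sigma_1$. Register 0 adds $\sigma_3$. Replaying these symbols from $C$ gives the current state $B$.

The coding pays off only for large automata. With $64$ symbols and $2^{20}$ states, it uses $1280$ state neurons for $r=2$ and $10240$ for $r=1$. The exclusive coding uses more than a million.

## VII Conclusions

For $m\le n^{1-\varepsilon}$, a budget of $r$ switches per transition multiplies the worst-case length of the state code by $\Theta(m^{1/r})$. The linear number of state neurons in [2] is thus not forced by the unit-distance requirement, and in this range no coding improves on Algorithm 1 by more than a constant factor in the worst case.

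Two questions remain open. We do not know the order of $D_r(n,m)$ throughout the range $m=n^{1-o(1)}$. Our hard automata are also obtained by a random choice, and we do not give an explicit family.

## Appendix

### Proof of Theorem 1

We have $T\le2\lceil\log n\rceil$ and $2^h\le2m^{1/r}$. Hence $d=2T\cdot2^{h+2}\le32\,m^{1/r}\lceil\log n\rceil$.

The registers are written cyclically, and each write reverses a parity. If all parities agree, register 0 is next. Otherwise the next register is the unique $i\ge1$ whose parity differs from that of register $i-1$. The code before step $\tau$ therefore determines $\tau\bmod2T$.

One half of the registers holds all $T$ records of the previous period. The first $\tau\bmod T$ registers of the other half hold the records written so far in the current period. During the first period, the zeros in registers $T,\dots,2T-1$ serve as a previous period with anchor $R$ and no flags.

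Read the previous anchor from its $T$ bits. Applying the symbols spelled by the flagged frames of that period gives the current anchor. Applying those of the completed, flagged frames of the current period then gives $q_\tau$. The digits already taken in the current frame are in the registers as well. So the code and the input symbol determine the next record, which proves point 1.

Point 2 holds because each step is one write and consecutive steps use different registers. Point 3 follows from step 5 of the algorithm. In a frame with constant input, the flag is 1 at the last step and only there, which proves point 4. ■

### Proof of Theorem 2

We first compute the next code with a circuit of AND and OR gates whose inputs may be negated.

The values and parities of the registers take $O(dh)$ gates. Locating the next register and selecting the previous and current halves take $O(Th)$ gates. The previous anchor is converted to exclusive code by $n$ gates. Each of the at most $2T/r$ frames is replayed by $O(mn)$ gates: these decode its symbol, apply $\Phi$ with one AND gate per state and symbol, and bypass the result if the frame is unflagged or incomplete. Forming the record and switching the selected bit take $O(Th+d)$ gates. Since $m\le n$, the total is $O(mn\log n)$.

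Replace each gate by a neuron. Each state neuron is a one-input AND gate reading the corresponding output of the circuit. The circuit reads the state neurons with delay 1, and all other connections have delay 0.

The constraints follow the boolean-like gates of [2]. Let $\varphi$ be the largest fan-in, and choose $1-1/\varphi<\rho<1$. Each boolean input pattern of a neuron corresponds to a box of real inputs. At every vertex of every such box, require the weighted sum to have the correct sign and absolute value greater than $2\,\mathrm{artanh}\,\rho$. These strict linear inequalities define $\Omega$. By convexity they hold throughout the boxes. Induction on time and on circuit depth now gives point 2.

It remains to check that $\Omega$ is nonempty. For an AND of $k$ inputs, use the sum $\lambda(y_1+\dots+y_k-k+1)$. It is at least $\lambda(k\rho-k+1)>0$ if all inputs read as 1, and at most $-\lambda\rho$ otherwise. A large $\lambda$ satisfies the constraints. Negated inputs and OR gates are obtained by changing signs. ■

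### Lemmas for Theorem 3

**Lemma 1** *For every real $z\ge2$, the number of multisets of size $\ell$ over a set of $D$ elements is at most $z^\ell\,4^{D/z}$.*

**Proof** This number is the coefficient of $y^\ell$ in $(1-y)^{-D}$. Setting $y=1/z$ bounds it by $z^\ell(1-1/z)^{-D}$. Finally, $(1-1/z)^{-z}\le4$ for $z\ge2$. ■

**Lemma 2** *Let $V$ be a set of at most $s$ states of an $(s,a)$-sparse DFA. Each arc within $V$ can be assigned to one of its endpoints, its* owner*, so that no state owns more than $2a$ arcs.*

**Proof** If $V$ is nonempty, some state of $V$ meets at most $2a$ of the arcs within $V$. Assign them to it, remove it, and repeat. ■

Now fix a DFA and a coding as in Theorem 3, and put

$$\mu=m^{1/r},\qquad K=\frac{d+1}{\mu},\qquad k=\Big\lceil\frac{4tK+1}{r}\Big\rceil .$$

For every $x\in X$ and $\sigma\in\Sigma$, fix one successor $f(x,\sigma)$ as in Definition 1. Let $C(x,\sigma)$ consist of the positions in $\{1,\dots,d\}$ at which $x$ and $f(x,\sigma)$ differ, padded with copies of a dummy position 0 to a multiset of size exactly $r$.

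For a word $w$, follow $f$ from $x_0$ and let $S(w)$ be the sum of the multisets $C(x,\sigma)$ along the way. It has size $r|w|$. The parities of its multiplicities determine the final code. Hence **$S(w)$ determines both the code and the state reached by $w$.**

Call a multiset *heavy* if it equals $S(w)$ for more than $t^k$ words $w$. Call a word heavy if its multiset is heavy.

**Lemma 3** *For some $j$ with $1\le j\le k$, the number of heavy multisets of size $rj$ is at least*

$$\frac{m^j}{2k\,2^{rk}\,t^k}.\tag{2}$$

**Proof** Apply Lemma 1 with $z=\mu/(2t)\ge2$. Since $rk\ge4tK+1$, the number of multisets of size $rk$ is at most

$$m^k(2t)^{-rk}\,2^{4tK}\le\tfrac12\,m^k\,t^{-k}.$$

So at least half of the words of length $k$ are heavy.

The empty word is not heavy. Classify the heavy words of length $k$ by the length of their shortest heavy prefix. Some length $j\in\{1,\dots,k\}$ accounts for at least $m^k/(2k)$ of them. Consequently, at least $m^j/(2k)$ words $w\sigma$ of length $j$ are heavy while $w$ is not.

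We count how many of these words can share one multiset $S$. The multiset $S(w)$ is contained in $S$, so it has at most $2^{rk}$ possible values. Each value comes from at most $t^k$ words $w$, because $w$ is not heavy. Finally, $w$ and $S$ determine the states before and after $\sigma$, and these determine $\sigma$ by injectivity. Thus at most $2^{rk}t^k$ of the words share a multiset, and (2) follows. ■

**Lemma 4** *Let $\beta$ be an integer with $1\le\beta\le\mu/2$ and $(t+1)\beta^{tr}\le m^\eta$. For $1\le j\le k$, the number of heavy multisets of size $rj$ is at most*

$$k\,t\,2^{rk}\,4^{3K+1}\,\frac{m^j}{\beta^r}.\tag{3}$$

**Proof** We give every heavy multiset $S$ of size $rj$ a description from which it can be recovered.

*Step 1: a merge.* More than $t^j$ words have multiset $S$. By injectivity, their state sequences are distinct, and they all end in the same state. Read backwards, the sequences form a tree of depth $j$ with more than $t^j$ leaves. Some node of this tree has at least $t$ children.

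Hence there are an index $i\in\{1,\dots,j\}$ and $t$ words with multiset $S$ that are in pairwise distinct states $p_1,\dots,p_t$ after $i-1$ symbols and in a common state $q$ after $i$ symbols. Fix one such choice for each $S$. The $u$-th of these words gives a decomposition

$$S=P_u+C_u+E_u,$$

where $P_u$ comes from its first $i-1$ symbols, $C_u$ from its $i$-th symbol, and $E_u$ from the rest. Let $U$ be the multiset whose multiplicities are the maxima of those of $C_1,\dots,C_t$. Then $C_u\subseteq U\subseteq S$ for every $u$, and $|U|\le tr$.

*Step 2: a small set of states.* Partition the $d+1$ positions, independently of $S$, into $G=\lceil(d+1)/\beta\rceil$ groups of size at most $\beta$. For a multiset $Y$ of positions, let $\overline Y$ be the multiset obtained by replacing each position by its group. Define the *context* of $S$ as

$$Z=(S-U,\ \overline U).$$

Given $\overline U$, there are at most $\beta^{tr}$ possibilities for $U$. So at most $\beta^{tr}$ of our heavy multisets have a given context $Z$.

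Let $V_Z$ consist of the states $q,p_1,\dots,p_t$ chosen for all these multisets. Then $|V_Z|\le(t+1)\beta^{tr}\le m^\eta$. For each $Z$, fix an assignment of owners within $V_Z$ as in Lemma 2, and number the arcs owned by each state.

Return to $S$, with context $Z$. The $t=2a+1$ arcs $(p_u,q)$ are distinct, and $q$ owns at most $2a$ of them. Choose $u$ such that $(p_u,q)$ is owned by $p_u$.

*Step 3: the description.* Record the following data.

| Item | Number of possibilities, given the earlier items |
|---|---|
| $i$ | at most $k$ |
| $P_u$ | at most $m^{i-1}4^K$ |
| $E_u$ | at most $m^{j-i}4^K$ |
| $\overline{C_u}$ | at most $m\,\beta^{-r}4^{K+1}$ |
| $U-C_u$ | at most $2^{rk}$ |
| the number of $(p_u,q)$ among the arcs owned by $p_u$ | at most $t$ |

The bounds for $P_u$ and $E_u$ are Lemma 1 with $z=\mu$. The bound for $\overline{C_u}$ is Lemma 1 over the $G$ groups with $z=\mu/\beta$, since $G\beta/\mu\le K+1$. The multiset $U-C_u$ is contained in the known multiset $P_u+E_u$, whose size is at most $rk$. The product of the six bounds is (3).

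*Step 4: recovery.* The data determine the context, because

$$S-U=P_u+E_u-(U-C_u),\qquad\overline U=\overline{C_u}+\overline{U-C_u}.$$

The multiset $P_u$ determines the code $x$ reached after $i-1$ symbols, and so determines $p_u=\pi(x)$. The context and the last item now identify the arc $(p_u,q)$. By injectivity this arc identifies the $i$-th symbol $\sigma$. Then $C_u=C(x,\sigma)$, and $S=P_u+C_u+E_u$ is recovered. ■

### Proof of Theorem 3

Let $\beta=\lfloor\mu^{\eta/(2t)}\rfloor$. The hypothesis on $\mu$ gives

$$\beta\ge(16t)^8,\qquad\beta\ge\mu^{\eta/(4t)},\qquad\beta\le\mu/2 .$$

Also $(t+1)\beta^{tr}\le\beta^{2tr}\le m^\eta$, so Lemma 4 applies. Comparing (2) with (3), we obtain

$$\beta^r\le8\,k^2\,t^{k+1}\,4^{rk}\,64^K .$$

We have $8\le8^{rk}$, $k^2\le4^{rk}$ and $t^{k+1}\le t^{2rk}$. Since $rk\ge4tK\ge12K$, we also have $64^K\le2^{rk}$. Hence $\beta^r\le(16t)^{2rk}$, that is,

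$$k\ge\frac{\log\beta}{2\log(16t)}\ge4 .$$

By the definition of $k$, it follows that $4tK/r\ge k-2\ge k/2$. Therefore

$$K\ge\frac{rk}{8t}\ge\frac{r\log\beta}{16\,t\log(16t)}\ge\frac{\eta\log m}{64\,t^2\log(16t)} .$$

Multiplying by $\mu$ proves the theorem. ■

### Lemma for Theorem 4

The following is the usual first-moment estimate for small subgraphs of a random graph.

**Lemma 5** *Let $0<\varepsilon<1$, $2\le M\le N^{1-\varepsilon}$ and $a=\lceil4/\varepsilon\rceil$. On $N$ states and $M$ symbols, choose the maps $\Phi(p,\cdot)$ as independent uniformly random injections. The DFA fails to be $(N^{\varepsilon/2},a)$-sparse with probability less than $1/(N-1)$.*

**Proof** Any $b$ given distinct pairs of states are all arcs with probability at most $(M/N)^b$. For $1\le v\le N^{\varepsilon/2}$, the probability that some $v$ states contain at least $av$ arcs is therefore at most

$$\binom Nv\binom{v^2}{av}\Big(\frac MN\Big)^{av}\le\Big[N\Big(\frac{evM}{aN}\Big)^a\Big]^v\le\big[N^{1-a\varepsilon/2}\big]^v\le N^{-v}.$$

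Sum over $v$. ■

### Proof of Theorem 4

For $r\le\lceil\log n\rceil$, the upper bound is Theorem 1. For larger $r$, the binary code of length $\lceil\log n\rceil$ is an $r$-switch coding.

For the lower bound we may assume $\varepsilon\le1/2$. Put $a=\lceil4/\varepsilon\rceil$, $t=2a+1$, $\eta=\varepsilon/2$, and

$$\mu=m^{1/r},\qquad\mu_0=(16t)^{16t/\eta},\qquad\gamma=\frac{\eta}{64\,t^2\log(16t)} .$$

If $\mu<\mu_0$, take the automaton that counts symbols modulo $n$. All its states need codes, so $d\ge\log n\ge\mu\log n/\mu_0$. From now on let $\mu\ge\mu_0$.

*Case 1: $m>n^{1/8}$.* Lemma 5, with $N=n$ and $M=m$, gives an $(m^\eta,a)$-sparse DFA $\mathcal B$. By Theorem 3, its $r$-switch codings satisfy $d+1\ge\gamma\mu\log m\ge\frac\gamma8\,\mu\log n$.

*Case 2: $m\le n^{1/8}$.* Let $\ell$ be the least integer with $M=m^\ell>n^{1/8}$, so that $M\le n^{1/4}$. Lemma 5, with $N=M^2$, gives an $(M^\eta,a)$-sparse DFA $\mathcal B$ over the alphabet $\Sigma^\ell$.

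Let $\mathcal A$ be the DFA over $\Sigma$ that collects symbols in a buffer and, at every $\ell$-th symbol, performs a transition of $\mathcal B$ and empties the buffer. It has at most $NM\le n$ states. In any $r$-switch coding of $\mathcal A$, the codes of the states with empty buffer form an $r\ell$-switch coding of $\mathcal B$. Since $M^{1/(r\ell)}=\mu$, Theorem 3 gives $d+1\ge\gamma\mu\log M\ge\frac\gamma8\,\mu\log n$.

In both cases $d\ge1$, so $d\ge(d+1)/2$. The theorem holds with $c_\varepsilon=\min(1/\mu_0,\gamma/16)$. ■

### Proof of Theorem 5

Suppose that the states of a DFA are pairwise inequivalent. Two words that leave a recognizer of its language with the same memory must then lead the DFA to the same state. So the reachable memories of an $r$-switch recognizer form an $r$-switch coding.

The counter modulo $n$, with one accepting state, has pairwise inequivalent states. This settles the theorem whenever $\mu=m^{1/r}$ is bounded by a constant depending on $\varepsilon$.

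Otherwise use the random DFA $\mathcal B$ of the previous proof. In both cases $N^{1/8}<M\le N^{1-\varepsilon}$ and $M\ge\mu$, so we may assume that $N$ is large. Fix $\lfloor N/2\rfloor$ accepting states in advance. Two given states agree on the acceptance of all one-symbol words with probability at most

$$\Big(\frac{\lceil N/2\rceil}{N-M}\Big)^M\le(3/4)^M .$$

For large $N$ we have $N^2(3/4)^M+1/(N-1)<1$. Hence some $\mathcal B$ is sparse and has pairwise inequivalent states.

In Case 1 this finishes the proof. In Case 2, let $\mathcal A$ accept when its buffer is empty and $\mathcal B$ accepts. An $r$-switch recognizer for $\mathcal A$, fed $\ell$ symbols at a time, is an $r\ell$-switch recognizer for $\mathcal B$, and Theorem 3 applies as before. ■

### Proof of Theorem 6

Assign the states independently and uniformly to $B=\lceil m/\log n\rceil$ classes. We use the Chernoff bound $\Pr[Y\ge y]\le2^{-y}$, valid for a binomial variable $Y$ and $y\ge6\,\mathbb E Y$.

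A given class has $6(n/m)\log n$ or more states with probability at most $n^{-6}$. It contains $6\log n$ or more successors of a given state with probability at most $n^{-6}$. There are at most $(n+1)B<n^6$ such events, so some assignment avoids them all.

Label an arc $(p,q)$ by the class of $q$ and the rank of $q$ among the successors of $p$ in that class. There are at most $6B\log n\le12m$ labels. The label determines $q$ if $p$ is known. It also determines $q$ if the rank of $q$ within its whole class is known, and this rank takes $b=\lceil\log(6(n/m)\log n)\rceil$ bits.

Run Algorithm 1 with one symbol per frame, with $h=\lceil\log(12m)/r\rceil$ and $T=r\lceil b/r\rceil$, and with three changes.

1. The digits of a frame spell the label of the arc taken, and the last step of every frame is flagged.
2. The anchor of a period is the rank, within its class, of the state reached at the end of the period's first frame. This state is known when that frame begins, since its symbol is given.
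3. Initially, registers $T,\dots,2T-1$ describe a period whose first frame names the class of $R$, whose anchor is the rank of $R$, and whose flags are all 0. Their parities are made even by means of the bit with index zero.

At a frame boundary, the first label and the anchor of the previous period determine the state at the end of its first frame. Replaying the later flagged frames gives the current state. The codes at frame boundaries therefore form an $r$-switch coding. Its length is $2T\cdot2^{h+2}=O\big(m^{1/r}(r+b)\big)$. ■
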